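# Meta-Learning Constraint Satisfaction from a Fixed Number of Shots: Exact Rates under Strong Convexity and Uniform LICQ

Claude

*Autonomous unpublished manuscript*

## Abstract

In online constrained meta-learning, the known bound on constraint violation decreases with the number of samples per task, but not with the number of tasks or their similarity. This paper shows that experience alone can drive the violation to zero, and determines how fast. We consider smooth convex tasks with strongly convex objectives, whose optima are interior to the parameter domain and satisfy a uniform linear independence constraint qualification (LICQ). Given a sufficiently large constant number of samples from each of $T$ tasks with dissimilarity $S$, our algorithm has task-averaged optimality gap and constraint violation $\mathcal O(S^{2/3}+T^{-1/4})$ for one constraint, and $\mathcal O(S^{1/2}+T^{-1/6})$ for any larger fixed number of constraints. For fixed dimension and sample size, we prove matching lower bounds. If the LICQ is not uniform, no fixed sample size suffices, even for projections onto polyhedra in $\mathbb R^3$ that all have the same solution.

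## 1 Introduction

Meta-learning compensates for a shortage of data within each task by using many related tasks. For unconstrained convex tasks, its error bounds improve as the optimal parameters move closer together and as the number of tasks grows [2, 3].

Xu and Zhu [1] extend this setting to tasks with constraints defined by expectations, such as collision avoidance or adversarial robustness. With $n$ samples per constraint, they bound the constraint violation by $\mathcal O(\sqrt{\ln n/n})$, and the same term appears in their optimality gap. This term is unchanged after arbitrarily many tasks, even tasks with identical solutions. It leaves open a question that motivates the framework: *with a fixed number of samples per task, can experience make the learner both safe and optimal?*

Pooling the data does not answer it, because tasks with the same solution can have different active constraints, slacks and multipliers. For example, minimizing $(\theta-b_0)^2$ subject to $\theta\le b_1$ gives $\theta^*=\min(b_0,b_1)$. Tasks with $(b_0,b_1)=(0,1)$ and $(1,0)$ both have solution $0$, while the pooled problem has solution $1/2$. Averaging the empirical solutions also fails, because the minimum of two noisy estimates is biased.

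**Main contribution.** We answer the question for smooth convex tasks with strongly convex objectives, interior optima and a uniform LICQ (Assumptions 1 and 2).

(i) We give an algorithm whose optimality gap and constraint violation vanish as $T\to\infty$ and $S\to0$. The number of samples it needs per task depends only on the number of constraints and the regularity constants. It does not depend on the dimension or the target accuracy.

(ii) We prove that the resulting rates in $S$ and $T$ are minimax optimal for fixed dimension and sample size. The first constraint slows learning, the second slows it again, and further constraints leave the exponents unchanged.

(iii) We show that the uniformity of the LICQ cannot be dropped. Under all the assumptions of [1], together with strong convexity and $S=0$, an error floor can persist for every sample size.

Table 1: Constraint violation for fixed dimension and a fixed, sufficiently large sample size $n$

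| Setting | Violation | Source |
|---|---|---|
| Assumptions of [1] | $\mathcal O(\sqrt{\ln n/n})$ for all $S,T$ | [1] |
| Assumptions 1–2, one constraint | $\Theta(S^{2/3}+T^{-1/4})$ | Theorems 1, 2 |
| Assumptions 1–2, $m\ge2$ constraints, $d\ge 2$ | $\Theta(S^{1/2}+T^{-1/6})$ | Theorems 1, 2 |
| Assumptions 1–2, uniform strict complementarity | $\mathcal O(S+T^{-1/2})$ | Theorem 1 |

**Related works.** Paper [4] obtains similarity-dependent violation bounds for safe reinforcement learning. These either assume that optimal policies are revealed or include the error of estimating them within each task. Paper [5] learns shared representations from very few samples per task, without constraints. Root-$n$ rates are known when all constraint samples come from one distribution [7, 8], whereas here the distribution changes after every $n$ samples. For changing constraints with one noisy value per round, paper [6] rules out polynomially decaying averages of both regret and hard violation. Our upper bounds identify conditions on the tasks under which polynomial decay is possible.

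The slacks and multipliers act as incidental parameters in the sense of Neyman and Scott [9]. Our algorithm borrows three ideas: eliminating multipliers through determinants, as in polynomial optimization [10]; the multiplier function of Glad and Polak [11]; and estimation by pairwise comparisons [12]. Our lower bounds use moment matching [13, 14], which also produces slow polynomial rates in mixture models [15]. The proof of Theorem 3 uses a parity argument of the kind developed for separating semialgebraic sets [16]. To our knowledge, the comparison statistics, the hard instances and the rates for constrained tasks are new.

**Notations.** The norm $\|\cdot\|$ is Euclidean, $x_\pm=\max\{\pm x,0\}$, and $\circ$ is the entrywise product. In the upper bounds, $c,C>0$ denote constants that may change between lines and depend only on $m$ and the constants in the assumptions.

## 2 Problem Formulation

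### 2.1 Sequential constrained tasks

Let $\Theta\subset\mathbb R^d$ be compact and convex, and let $\ell_0,\dots,\ell_m:\Theta\times\mathcal Z\to\mathbb R$ be known functions. Task $\mathcal T_t$ has an unknown data distribution $\mathcal D_t$ and the solution

$$\theta_t^*=\operatorname*{argmin}_{\theta\in\Theta}\ g_{0,t}(\theta)\quad\text{s.t.}\quad g_{i,t}(\theta)\le0,\ i=1,\dots,m,\tag{1}$$

where $g_{i,t}(\theta)=\mathbb E_{z\sim\mathcal D_t}[\ell_i(\theta,z)]$. A sample $z$ may contain a separate data point for each function, as well as the known constraint limits, which covers the model of [1].

The task sequence is arbitrary but fixed in advance. At round $t$, the learner receives $n$ independent samples from $\mathcal D_t$ and deploys $\theta_t\in\Theta$. It may use all data received so far. Any validation data count toward $n$.

### 2.2 Metrics and task dissimilarity

We use the metrics of [1]. Let $R_{0,t}=(g_{0,t}(\theta_t)-g_{0,t}(\theta_t^*))_+$ and $R_{i,t}=(g_{i,t}(\theta_t))_+$ for $i\ge1$, and set $\bar R_i=\frac1T\sum_{t=1}^TR_{i,t}$. Then $\bar R_0$ is the task-averaged optimality gap (TAOG), and $\bar R_1,\dots,\bar R_m$ are the task-averaged constraint violations (TACV). Slack in one task cannot offset a violation in another. The task dissimilarity is

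$$\mathcal S^*=\min_\phi\Big(\frac1T\sum_{t=1}^T\frac12\|\theta_t^*-\phi\|^2\Big)^{1/2}.$$

Only the solutions enter this definition. The data distributions need not be close.

## 3 Meta-Learning Algorithm

The algorithm uses each task to compare pairs of candidate parameters, and deploys the candidate with the best worst-case comparison. We first describe the comparison for one task, using $n_0$ samples and omitting the index $t$. The constants $L$ and $\nu$ come from Section 4, and $n_0,r,K_1,K_2$ are fixed in Appendix A.

### 3.1 Eliminating the multipliers

At a point $\theta$, let $a=\nabla g_0$, $A=[\nabla g_1,\dots,\nabla g_m]$ and $s=-(g_1,\dots,g_m)$. We call $J=(a,A,s)$ the jet at $\theta$. Define

$$M=\begin{pmatrix}a&A\\0&\operatorname{diag}(s)\end{pmatrix},\qquad \Phi=\det(M^\top M),\qquad N=A^\top A+\operatorname{diag}(s)^2.\tag{2}$$

Stationarity and complementary slackness say that $M(\theta^*)$ annihilates $(1,\lambda^*)$, where $\lambda^*$ is the multiplier vector. Hence $\Phi(\theta^*)=0$, whichever constraints are active.

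The $j$-th sample gives an unbiased estimate $J^{(j)}=(a^{(j)},A^{(j)},s^{(j)})$ of the jet. Form two estimates $M_1,M_2$ of $M$, using a different sample for each of their $2m+2$ columns. The statistic $\hat\Phi=\det(M_1^\top M_2)$ is linear in each of these columns, so it is exactly unbiased for $\Phi$.

### 3.2 Comparing two parameters

The function $\Phi$ can also vanish at points with negative slacks or multipliers, and these can be arbitrarily close to $\theta^*$. We exclude them using the changes in slacks and multipliers between two candidates. A constant number of samples estimates these changes to within a small multiple of the distance between the candidates.

For candidates $\theta,\phi$, write $[f]=f(\theta)-f(\phi)$.

**Two or more constraints ($p=4$).** Let $\kappa=(\nu^2/2)^m$. Fix a smooth function $\chi\ge\kappa/2$ with $\chi(x)=x$ for $x\ge\kappa$, and define

$$\Lambda(J)=-\frac{\operatorname{adj}(N)A^\top a}{\chi(\det N)},\qquad \psi(v,w)=\sum_{i=1}^m\big((v_i)_-^2(w_i)_-^2-(v_i)_+^2(w_i)_+^2\big).$$

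Let $\hat J=(\hat a,\hat A,\hat s)$ be the average of the $n_0$ sample jets, and let $\hat\lambda=\Lambda(\hat J)$. Set

$$\hat P^0(\theta,\phi)=[\hat\Phi]+\frac\kappa2\,\psi([\hat s],[\hat\lambda]).\tag{3}$$

**One constraint ($p=3$).** Let $\hat y=-\langle a^{(4)},A^{(5)}\rangle$ and $\hat U=s^{(3)}\hat y$. Set $\hat P^0(\theta,\theta)=0$, and otherwise

$$\hat P^0(\theta,\phi)=K_1[\hat\Phi]+[s^{(1)}]\Big(\hat U(\theta)+\hat U(\phi)+\frac{[s^{(2)}][\hat U]}{2L\|\theta-\phi\|}-[s^{(3)}][\hat y]\Big).\tag{4}$$

**Uniform strict complementarity ($p=2$).** If it is known that $s_i(\theta^*)+\lambda_i^*\ge\beta>0$ for every constraint of every task, set $\hat P^0=[\hat\Phi]$. In this case, constants may also depend on $\beta$.

These statistics compare nearby candidates. For distant candidates we use a rough solution $\tilde\theta$, obtained by $n_0$ steps of averaged stochastic gradient descent–ascent on the Lagrangian (Appendix A.3). The final comparison is

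$$\hat P(\theta,\phi)=\hat P^0(\theta,\phi)+K_2\big(\|\theta-\phi\|-r/2\big)_+\big(\|\theta-\tilde\theta\|^2-\|\phi-\tilde\theta\|^2\big).\tag{5}$$

A positive value favors $\phi$ over $\theta$.

### 3.3 Algorithm statement

---

**Algorithm 1** Constrained Meta-Learning by Pairwise Comparison

**Require:** Sample size $n\ge n_0$; constants $L,\nu,r,K_1,K_2$.

For $t=1,\dots,T$:

1. Receive $n$ samples from $\mathcal D_t$ and form $\lfloor n/n_0\rfloor$ disjoint batches of size $n_0$.
2. Form the comparison (5) for each batch.
3. Let $\bar P_t$ be the average of all comparisons from rounds $1,\dots,t$.
4. Deploy $\theta_t\in\operatorname{argmin}_{\theta\in\Theta}\max_{\phi\in\Theta}\bar P_t(\theta,\phi)$.

---

The algorithm does not use $\mathcal S^*$ or $T$. Like the meta-update in [1], step 4 is a non-convex problem. Our guarantees are statistical, and we do not claim that this step is efficient in high dimension.

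## 4 Theoretical Results

We first analyze the comparison on one task (Section 4.1), then Algorithm 1 (Section 4.2), and finally the limits of all algorithms (Section 4.3). The proofs are in Appendices A–D.

**Assumption 1** (Function properties). *The set $\Theta$ has diameter at most $B$. For all $i$ and $z$, we have $|\ell_i(\cdot,z)|\le L$ and $\|\nabla\ell_i(\cdot,z)\|\le L$ on $\Theta$, and $\nabla\ell_i(\cdot,z)$ is $L$-Lipschitz. For every $t$, the function $g_{0,t}$ is $\mu$-strongly convex and $g_{1,t},\dots,g_{m,t}$ are convex.*

**Assumption 2** (Uniform LICQ). *For every $t$, Problem (1) is feasible, $\theta_t^*$ is in the interior of $\Theta$, and the matrix in (2) satisfies $N_t(\theta_t^*)\succeq\nu^2I$, where $\nu>0$.*

**Remark 1.** *The matrix $N_t(\theta_t^*)$ is positive definite exactly when the gradients of the active constraints are linearly independent. Thus Assumption 2 quantifies, at the optimum, the LICQ used in [1]. Strong convexity, the uniform smoothness of the constraints and interiority are additional to [1]. We do not assume strict complementarity or feasibility of the empirical problems.*

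### 4.1 The comparison on a single task

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold, and let $p\in\{2,3,4\}$ be as in Section 3.2. The constants $n_0,r,K_1,K_2$ can be chosen independently of $d$ and of the task so that:*

*(i) For every batch, $\hat P(\theta,\phi)=-\hat P(\phi,\theta)$, and $\hat P$ is $C$-Lipschitz in each argument.*

*(ii) For all $\theta,\phi\in\Theta$,*
$$\mathbb E\hat P(\theta,\phi)\ge c\|\theta-\phi\|^p-C\|\phi-\theta^*\|^2.$$

Part (ii) has no additive error depending on $n_0$. This is why averaging over tasks leaves no error floor.

### 4.2 Generalization of the meta-learning algorithm

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. There are $n_0$ and $C$, depending only on $m,B,L,\mu,\nu$, such that for all $n\ge n_0$, all $T$ and all $i=0,\dots,m$, Algorithm 1 satisfies*

$$\mathbb E[\bar R_i]\le C\begin{cases}(\mathcal S^*)^{2/3}+\left(\dfrac d{nT}\right)^{1/4},&m=1,\\[3mm](\mathcal S^*)^{1/2}+\left(\dfrac d{nT}\right)^{1/6},&m\ge2.\end{cases}$$

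*Under uniform strict complementarity with margin $\beta$, the version with $p=2$ satisfies $\mathbb E[\bar R_i]\le C(\mathcal S^*+\sqrt{d/(nT)})$, where $n_0$ and $C$ also depend on $\beta$. The same bounds hold for $\frac1T\sum_t\mathbb E\|\theta_t-\theta_t^*\|$.*

In particular, tasks with a common solution are learned with vanishing TAOG and TACV, although each individual task is observed only to constant accuracy.

### 4.3 Limits of all algorithms

**Theorem 2.** *Let $n,m\ge1$ and $d\ge\min\{m,2\}$. There are a domain, loss functions and a constant $c_n>0$ with the following property. For every possibly randomized learner, every $T\ge1$ and every $S\in[0,1]$, some task sequence with $\mathcal S^*\le S$ satisfies Assumptions 1 and 2 with $(B,L,\mu,\nu)=(24,250,1,1/3)$ and*

$$\mathbb E[\bar R_1]\ge c_n\begin{cases}S^{2/3}+T^{-1/4},&m=1,\\ S^{1/2}+T^{-1/6},&m\ge2.\end{cases}$$

This bound concerns the violation alone, so it also applies to a learner that gives up optimality in order to be safe.

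**Corollary 1.** *Fix $m$, $d\ge\min\{m,2\}$, the regularity constants of Theorem 2, and $n\ge n_0$. Over the problems satisfying Assumptions 1 and 2 with $\mathcal S^*\le S\le1$, the minimax values of $\max_{i\ge1}\mathbb E[\bar R_i]$ and $\max_{i\ge0}\mathbb E[\bar R_i]$ are both $\Theta(S^{2/3}+T^{-1/4})$ for $m=1$, and both $\Theta(S^{1/2}+T^{-1/6})$ for $m\ge2$.*

An oracle that deploys the mean of the optima has violation $\mathcal O(S)$. By Corollary 1, no learner with fixed $n$ matches this order, however many tasks it sees. The strict complementarity case of Theorem 1 locates the difficulty in constraints whose slack and multiplier are both small.

The last result shows that $n_0$ must depend on $\nu$.

**Theorem 3.** *For every $n$, there are loss functions with $d=3$ and $m=5$, a finite family of tasks, and a constant $c_n>0$ such that:*

*(i) Each task is the projection of a point onto a polyhedron and satisfies Assumption 1 with absolute constants. Its optimum is interior to $\Theta$, and the LICQ holds at every feasible point. Slater's condition holds with margin $1$ for the task and for every sample.*

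*(ii) For every learner and every $T$, some sequence from this family has $\mathcal S^*=0$ and $\max_{i\ge0}\mathbb E[\bar R_i]\ge c_n$.*

## 5 Conclusion

For smooth, strongly convex tasks with interior optima and a uniform LICQ, constraint satisfaction can be meta-learned from a constant number of samples per task. We determined the optimal exponents in the number of tasks and in their dissimilarity, and showed that a qualitative LICQ is insufficient. Our lower-bound constants depend on $n$, so the sharp dependence on a growing sample size or dimension remains open. So does the existence of a polynomial-time algorithm with these rates.

## A Proof of Proposition 1

Fix a task. Write $\varepsilon=\|\theta-\theta^*\|$, $\delta=\|\phi-\theta^*\|$, $f^*=f(\theta^*)$ and $\Delta f=f(\theta)-f^*$.

### A.1 Regularity and local geometry

All sample, averaged and population jets are bounded by $C$ and are $C$-Lipschitz in $\theta$. The map $\Lambda$ is a smooth function of $s$ and of the inner products among $a$ and the columns of $A$. Its first two derivatives are therefore bounded on a ball containing all jets, independently of $d$. Likewise, $\hat\Phi$ is a polynomial in inner products of bounded Lipschitz vectors. In (4), the quotient $[s^{(1)}][s^{(2)}]/\|\theta-\phi\|$ extends continuously to $\theta=\phi$, and elsewhere has gradient norm at most $3L^2$ in either argument.

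These facts give the Lipschitz claim in (i). Antisymmetry follows by inspection, since $\psi(-v,-w)=-\psi(v,w)$. In particular, $\hat P^0$ and $\hat P$ are bounded, with bounds independent of $n_0$.

By Assumption 2, the KKT conditions hold:

$$a^*+A^*\lambda^*=0,\qquad s^*\ge0,\qquad\lambda^*\ge0,\qquad s^*\circ\lambda^*=0.$$

Moreover, $\nu^2\|\lambda^*\|^2\le\lambda^{*\top}N^*\lambda^*=\|a^*\|^2$, so $\|\lambda^*\|\le L/\nu$. Define $\lambda(\theta)=\Lambda(J(\theta))$ and $\rho=a+A\lambda$.

**Lemma 1.** *We have $0\le\Phi(\theta)\le C\varepsilon^2$ on $\Theta$, and $\lambda(\theta^*)=\lambda^*$. For $\varepsilon$ below a sufficiently small constant,*

$$\Phi\ge\kappa\big(\|\rho\|^2+\|s\circ\lambda\|^2\big),\tag{6}$$

$$\varepsilon\|\rho\|+\sum_i\Delta s_i\Delta\lambda_i\ge\mu\varepsilon^2/2,\tag{7}$$

$$s_i\lambda_i=\lambda_i^*\Delta s_i+s_i^*\Delta\lambda_i+\Delta s_i\Delta\lambda_i.\tag{8}$$

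*Proof.* Replacing the first column of $M$ by $M(1,\lambda^*)$ does not change $\Phi$. The new column has norm at most $C\varepsilon$, so Hadamard's inequality gives the first claim.

For small $\varepsilon$, we have $N\succeq\nu^2I/2$ and $\det N\ge\kappa$. Then $\lambda=-N^{-1}A^\top a$ is the unique minimizer of $\|a+A\lambda\|^2+\|s\circ\lambda\|^2$. In particular, it equals $\lambda^*$ at $\theta^*$. The Schur complement formula says that $\Phi$ is $\det N$ times this minimum, which proves (6).

The Lagrangian with multiplier $\lambda^*$ is $\mu$-strongly convex and has zero gradient at $\theta^*$. Hence

$$\mu\varepsilon^2\le\langle a+A\lambda^*,\theta-\theta^*\rangle=\langle\rho,\theta-\theta^*\rangle-\Delta\lambda^\top A^\top(\theta-\theta^*).$$

Since $\|A^\top(\theta-\theta^*)+\Delta s\|\le C\varepsilon^2$ and $\|\Delta\lambda\|\le C\varepsilon$, this gives (7) for small $\varepsilon$. Identity (8) follows from $s_i^*\lambda_i^*=0$. ∎

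### A.2 Nearby candidates

We show that, for a small constant $r\le1/2$ and all sufficiently large $n_0\ge\max\{2m+2,5\}$,

$$\mathbb E\hat P^0(\theta,\phi)\ge c\varepsilon^p-C\delta^2\qquad\text{whenever }\varepsilon\le2r,\ \delta\le r.\tag{9}$$

Since $\|\theta-\phi\|^p\le C(\varepsilon^p+\delta^2)$, this gives the inequality in (ii) for $\hat P^0$ in the same region.

**The case $p=4$.** If $\Delta s_i$ and $\Delta\lambda_i$ are both positive, then (8) gives $s_i\lambda_i\ge\Delta s_i\Delta\lambda_i$. Thus $s_i^2\lambda_i^2\ge(\Delta s_i)_+^2(\Delta\lambda_i)_+^2$ in all cases. By (6), followed by (7) and the Cauchy–Schwarz inequality,

$$\Phi(\theta)+\frac\kappa2\psi(\Delta s,\Delta\lambda)\ge\kappa\|\rho\|^2+\frac\kappa2\sum_i(\Delta s_i\Delta\lambda_i)_+^2\ge c\varepsilon^4.\tag{10}$$

Next we bound the estimation error. Let $Y=(s,\lambda)$, $\hat Y=(\hat s,\hat\lambda)$ and $E=\hat J-J$. Integrate the derivative of $J\mapsto(s,\Lambda(J))$ along the segments from $J^*$ to $J(\theta)$ and from $\hat J^*$ to $\hat J(\theta)$. Subtracting the results gives

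$$\|\Delta\hat Y-\Delta Y\|\le C\|\Delta E\|+C\varepsilon\big(\|E(\theta)\|+\|E^*\|\big).$$

The vector $\Delta E$ is an average of $n_0$ independent centered vectors of norm at most $C\varepsilon$. The same holds for $E(\theta)$ and $E^*$, with norm at most $C$. Therefore $\mathbb E\|\Delta\hat Y-\Delta Y\|\le C\varepsilon/\sqrt{n_0}$. Also, $\|[\hat Y]-\Delta\hat Y\|\le C\delta$.

Both $[\hat Y]$ and $\Delta Y$ have norm at most $C(\varepsilon+\delta)$, and $\psi$ is $Cu^3$-Lipschitz on the ball of radius $u$. Using (10) and $\Phi(\phi)\le C\delta^2$, we obtain

$$\mathbb E\hat P^0(\theta,\phi)\ge c\varepsilon^4-C\delta^2-C(\varepsilon+\delta)^3\big(\delta+\varepsilon/\sqrt{n_0}\big).$$

For a sufficiently large constant $n_0$, Young's inequality gives (9).

**The case $p=3$.** Here $m=1$. Let $y=-\langle a,A\rangle$, which equals $N\lambda$ near $\theta^*$, and let $U=sy$. By independence of the samples, $\mathbb E\hat P^0=K_1[\Phi]+G$, where

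$$G(\theta,\phi)=[s]\big(U(\theta)+U(\phi)+\tau[U]-[s][y]\big),\qquad\tau=\frac{[s]}{2L\|\theta-\phi\|}\in\big[-\tfrac12,\tfrac12\big].$$

We have $s^*,y^*\ge0$ and $s^*y^*=0$. Put $b=s^*+y^*\le C$. Since $U(\theta)=y^*\Delta s+s^*\Delta y+\Delta s\Delta y$, taking $\phi=\theta^*$ gives

$$G(\theta,\theta^*)=(1+\tau)\big(y^*(\Delta s)^2+s^*\Delta s\Delta y\big)+\frac{(\Delta s)^2}{2L\varepsilon}\,\Delta s\Delta y.\tag{11}$$

We claim that

$$K_1\Phi(\theta)+G(\theta,\theta^*)\ge c(\varepsilon^3+b^2\varepsilon^2).\tag{12}$$

Let $\eta$ be a small constant, and suppose first that $\Phi(\theta)<\eta^2\varepsilon^2$. By (6), $\|\rho\|$ and $|s\lambda|$ are at most $C\eta\varepsilon$. Then (7) gives $\Delta s\Delta\lambda\ge\mu\varepsilon^2/4$. Both factors are at most $C\varepsilon$ in absolute value, so both are at least $c\varepsilon$ in absolute value, and they have the same sign. Now (8) gives $s^*+\lambda^*\le C(\eta+\varepsilon)$. Since $\Delta y=N(\theta)\Delta\lambda+\lambda^*\Delta N$,

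$$\Delta s\Delta y\ge\nu^2\mu\varepsilon^2/8-C(\eta+\varepsilon)\varepsilon^2\ge c\varepsilon^2$$

for small $\eta$ and $r$. By (11), $G(\theta,\theta^*)\ge c(b\varepsilon^2+\varepsilon^3)$, which implies (12).

Suppose instead that $\Phi(\theta)\ge\eta^2\varepsilon^2$. By (11), $|G(\theta,\theta^*)|\le C\varepsilon^2$. A large constant $K_1$ makes the left side of (12) at least $\varepsilon^2$, and (12) follows again.

It remains to replace $\theta^*$ by $\phi$. The functions $[s]$ and $[s]\tau$ are $C$-Lipschitz in $\phi$ and bounded by $C(\varepsilon+\delta)$. Moreover, $|U(\theta)|\le C\varepsilon(b+\varepsilon)$ and $|U(\phi)|\le C\delta(b+\delta)$. It follows that

$$|G(\theta,\phi)-G(\theta,\theta^*)|\le C\delta(\varepsilon+\delta)(b+\varepsilon+\delta)\le C(\delta b\varepsilon+\delta\varepsilon^2+\delta^2).$$

By Young's inequality, this is at most half the right side of (12), plus $C\delta^2$. Together with $\Phi(\phi)\le C\delta^2$, this proves (9).

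**The case $p=2$.** One of $s_i^*,\lambda_i^*$ is zero and the other is at least $\beta$. By (8), $\beta\min\{|\Delta s_i|,|\Delta\lambda_i|\}\le|s_i\lambda_i|+C\varepsilon^2$. Hence $|\Delta s_i\Delta\lambda_i|\le C\varepsilon|s_i\lambda_i|+C\varepsilon^3$. Inequalities (6) and (7) now give $\mu\varepsilon^2/2\le C\varepsilon\sqrt{\Phi(\theta)}+C\varepsilon^3$. Thus $\Phi(\theta)\ge c\varepsilon^2$ for small $r$, and (9) follows.

### A.3 All candidates

We use the following result [17, Section 3]. Consider a convex–concave function on a product of compact convex Euclidean sets, with diameter $D_0$ and unbiased gradient estimates bounded by $G_0$. With a suitable step size, the average of $n_0$ projected stochastic descent–ascent iterates has expected duality gap $\mathcal O(D_0G_0/\sqrt{n_0})$.

Apply this to $\mathcal L(\theta,\lambda)=g_0(\theta)+\sum_i\lambda_ig_i(\theta)$ on $\Theta\times\{\lambda\ge0:\|\lambda\|\le L/\nu\}$, and call the output $(\tilde\theta,\tilde\lambda)$. Its duality gap is at least

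$$\mathcal L(\tilde\theta,\lambda^*)-\mathcal L(\theta^*,\tilde\lambda)\ge\mathcal L(\tilde\theta,\lambda^*)-\mathcal L(\theta^*,\lambda^*)\ge\frac\mu2\|\tilde\theta-\theta^*\|^2.$$

We can therefore choose the constant $n_0$ so that also $\|\mathbb E\tilde\theta-\theta^*\|\le r/16$.

Let $u=\|\theta-\phi\|$, and suppose that $\delta\le r/16$. For $u\ge r/2$,

$$\mathbb E\big(\|\theta-\tilde\theta\|^2-\|\phi-\tilde\theta\|^2\big)=u^2+2\langle\theta-\phi,\phi-\mathbb E\tilde\theta\rangle\ge u^2-ur/4\ge u^2/2.$$

The added term in (5) thus has nonnegative expectation for every $u$. If $u\le r$, part (ii) follows from (9). If $u>r$, the added term has expectation at least $K_2r^3/4$. Choose $K_2$ so that this exceeds $1+\sup|\hat P^0|$. Then $\mathbb E\hat P\ge1\ge(u/B)^p$.

Finally, if $\delta>r/16$, part (ii) holds with a larger $C$, because $\hat P$ and $u$ are bounded. ∎

## B Proof of Theorem 1

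Let $\phi$ be the mean of $\theta_1^*,\dots,\theta_T^*$, and put

$$V_t=\frac1t\sum_{j\le t}\|\theta_j^*-\phi\|^2\le\frac{2T}{t}(\mathcal S^*)^2.$$

Fix $t$ and define $Z(\theta)=\bar P_t(\theta,\phi)-\mathbb E\bar P_t(\theta,\phi)$. This is an average of $q=t\lfloor n/n_0\rfloor$ independent, centered, $C$-Lipschitz functions that vanish at $\phi$. By Hoeffding's lemma, its increments are sub-Gaussian with scale $C\|\theta-\theta'\|/\sqrt q$. Dudley's tail inequality [18, Theorem 8.1.6], with the covering numbers of a Euclidean ball, gives

$$\mathbb E\sup_{\theta\in\Theta,\ \|\theta-\phi\|\le u}Z(\theta)^2\le Cu^2d/q\qquad(u>0).$$

Let $c_0$ be the constant $c$ in Proposition 1(ii), and let

$$W=\sup_{\theta\in\Theta}\Big(|Z(\theta)|-\frac{c_0}2\|\theta-\phi\|^p\Big)\ge0.$$

If $W>u^p$, then for some integer $j\ge0$, the supremum of $|Z|$ within distance $2^ju$ of $\phi$ is at least $c(2^ju)^p$. Markov's inequality and a sum over $j$ give $\Pr(W>u^p)\le Cd/(qu^{2p-2})$. Since $2p-2\ge2$, integration yields

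$$\mathbb EW^{1/p}\le C(d/q)^{1/(2p-2)}.$$

By Proposition 1, every $\theta\in\Theta$ satisfies

$$\bar P_t(\theta,\phi)\ge\frac{c_0}2\|\theta-\phi\|^p-CV_t-W.\tag{13}$$

The definition of $\theta_t$, antisymmetry and (13) imply

$$\bar P_t(\theta_t,\phi)\le\max_{\theta}\bar P_t(\phi,\theta)=-\min_\theta\bar P_t(\theta,\phi)\le CV_t+W.$$

Applying (13) at $\theta_t$ gives $\|\theta_t-\phi\|^p\le C(V_t+W)$. Therefore

$$\mathbb E\|\theta_t-\phi\|\le C(\mathcal S^*)^{2/p}(T/t)^{1/p}+C\big(d/(nt)\big)^{1/(2p-2)}.$$

Average over $t$, using $\frac1T\sum_t(T/t)^\alpha\le2$ for $0\le\alpha\le1/2$. Since $\frac1T\sum_t\|\phi-\theta_t^*\|\le\sqrt2\,\mathcal S^*\le C(\mathcal S^*)^{2/p}$, we obtain

$$\frac1T\sum_t\mathbb E\|\theta_t-\theta_t^*\|\le C(\mathcal S^*)^{2/p}+C\big(d/(nT)\big)^{1/(2p-2)}.$$

Finally, $R_{i,t}\le L\|\theta_t-\theta_t^*\|$ for every $i\ge0$. ∎

## C Proof of Theorem 2

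In this appendix and the next, constants may depend on $n$. Both use the following form of moment duality.

**Lemma 2.** *Let $\mathcal H$ be a finite-dimensional space of functions that contains the constants. Suppose that the only $h\in\mathcal H$ with $h\le0$ on $X_0$ and $h\ge0$ on $X_1$ is $h=0$. Then, for any $\xi_0\in X_0$ and $\xi_1\in X_1$, there are finitely supported probability measures $\pi_j$ on $X_j$, with $\pi_j(\{\xi_j\})>0$, that have the same integral on every $h\in\mathcal H$.*

*Proof.* Write $\mathrm{ev}_\xi$ for evaluation at $\xi$. By assumption, the convex cone generated by $\{\mathrm{ev}_\xi:\xi\in X_1\}\cup\{-\mathrm{ev}_\xi:\xi\in X_0\}$ lies in no half-space of $\mathcal H^*$, so it is all of $\mathcal H^*$. Write $\mathrm{ev}_{\xi_0}-\mathrm{ev}_{\xi_1}$ as a finite nonnegative combination of these generators. Rearranging gives two positive measures that agree on $\mathcal H$ and have the required atoms. Their masses are equal because $1\in\mathcal H$, so they can be normalized together. ∎

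### C.1 The tasks

It suffices to take $d=m\in\{1,2\}$. Further coordinates can enter only through $\|\theta\|^2/2$, and further constraints can be the constant $-1$. Put $k=m+1$. We must prove a lower bound of order $S^{2/(k+1)}+T^{-1/(2k)}$.

For a sign $\omega\in\{\pm1\}$ and $\gamma\in[-2,1]$, let

$$A=\omega\quad(m=1),\qquad A=\omega\begin{pmatrix}\gamma+1&\gamma\\1&1\end{pmatrix}\quad(m=2).$$

For $\xi=(x,y)\in[-1,1]^{2m}$, the task $\mathcal T(\omega,\gamma,\xi)$ is

$$\min_\theta\ \tfrac12\|\theta\|^2-\langle Ay,\theta\rangle\quad\text{s.t.}\quad A^\top\theta-x\le0.$$

A sample replaces each entry of the three arrays $Ay$, $A$ and $x$ by an independent $\{-8,8\}$-valued variable with that mean. Each of the finitely many outcomes of $n$ samples has probability at least $c$. For fixed $\omega$, this probability is a polynomial in $(\gamma,\xi)$ of degree at most some $D=D(n)$.

The solution is $A^{-\top}x+\operatorname{Proj}_{\{A^\top\theta\le0\}}(Ay-A^{-\top}x)$. Since $\|A\|,\|A^{-1}\|\le\sqrt7$, it is $C$-Lipschitz in $\xi$ and has norm at most $3\sqrt{14}<12$. Let $\Theta$ be the ball of radius $12$. As $N\succeq A^\top A\succeq I/7$, Assumptions 1 and 2 hold with the stated constants.

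Let $\mathcal K=\{(x,y)\ge0:x\circ y=0\}$, $v=A^\top e_1$ and $w=A^{-1}e_1$. By the KKT conditions, the solution is $\varepsilon e_1$ exactly when $\xi\in\mathcal K+\varepsilon(v,w)$. For $m=2$, we have $v=\omega(\gamma+1,\gamma)$ and $w=\omega(1,-1)$.

### C.2 Matching moments

Fix $\omega$. Let $\mathcal H$ consist of the polynomials of degree at most $D$ in $\gamma$ and at most $k-1$ in $\xi$. For $j=0,1$, let

$$X_j=\{(\gamma,\xi):\gamma\in[-2,1],\ \xi\in\mathcal K+j(v,w)\}.$$

To check the hypothesis of Lemma 2, suppose that $h\le0$ on $X_0$ and $h\ge0$ on $X_1$. Write $h=h_0+h_1+h_2$ by degree in $\xi$. For all $\xi\in\mathcal K$ and $u>0$,

$$h(\gamma,u\xi)\le0\le h\big(\gamma,u\xi+(v,w)\big).$$

Letting $u\to\infty$ shows that $h_2$ vanishes on $\mathcal K$, so $h_2=\sum_iq_i(\gamma)x_iy_i$. Comparing the terms of order $u$ then gives

$$h_1(\gamma,\xi)\le0\le h_1(\gamma,\xi)+\sum_iq_i(\gamma)(v_iy_i+w_ix_i).\tag{14}$$

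Taking $\xi$ to be a coordinate vector shows that $q_iv_i\ge0$ and $q_iw_i\ge0$.

For $m=2$, we have $v_1w_1<0$ when $\gamma<-1$, and $v_2w_2<0$ when $\gamma>0$. Each polynomial $q_i$ therefore vanishes on an interval, and hence identically. For $m=1$, we have $h_2=0$ by the degree bound. In both cases, (14) shows that $h_1$ vanishes on $\mathcal K$, so $h_1=0$. Then $h_0=0$ as well.

Lemma 2 gives measures $\pi_0^\omega,\pi_1^\omega$ that agree on $\mathcal H$, where $\pi_j^\omega$ has an atom at $\gamma=0$, $\xi=j(v,w)$.

For sufficiently small $\varepsilon>0$, define a task distribution $\Pi_j$ as follows. Draw $\omega$ uniformly, draw $(\gamma,\xi)\sim\pi_j^\omega$, and output $\mathcal T(\omega,\gamma,\varepsilon\xi)$. Every task drawn from $\Pi_j$ has solution $j\varepsilon e_1$. Let $Q_j$ be the resulting law of the $n$ samples. For an outcome with probability $\sum_\alpha h_\alpha^\omega(\gamma)\xi^\alpha$ under $\mathcal T(\omega,\gamma,\xi)$, the difference between its probabilities under $Q_1$ and $Q_0$ is

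$$\frac12\sum_\omega\sum_{|\alpha|\ge k}\varepsilon^{|\alpha|}\int h_\alpha^\omega(\gamma)\,\xi^\alpha\,d(\pi_1^\omega-\pi_0^\omega).\tag{15}$$

### C.3 The dependence on $T$

The two distinguished tasks in $\Pi_j$, one for each sign, have first constraint $\omega(\mathbf 1^\top\theta-j\varepsilon)\le0$. Each has probability at least $c$, and each gives every data outcome probability at least $c$. If the tasks are drawn independently from $\Pi_j$, it follows that

$$\mathbb E_j\min\{R_{1,t},\varepsilon\}\ge c\,\mathbb E'_j\min\{|\mathbf 1^\top\theta_t-j\varepsilon|,\varepsilon\}.$$

Here $\mathbb E'_j$ draws the past data from $Q_j^{\otimes(t-1)}$ and the current data uniformly. The two minima on the right, for $j=0,1$, sum to at least $\varepsilon$. Consequently,

$$\sum_{j=0}^1\mathbb E_j\Big[\frac1T\sum_t\min\{R_{1,t},\varepsilon\}\Big]\ge c\varepsilon\big(1-\mathrm{TV}(Q_0^{\otimes T},Q_1^{\otimes T})\big).\tag{16}$$

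By (15) and the lower bound on the outcome probabilities, $\mathrm{KL}(Q_0\|Q_1)\le C\varepsilon^{2k}$. Take $\varepsilon=\eta T^{-1/(2k)}$ with $\eta$ a small constant. Pinsker's inequality bounds the total variation in (16) by $1/2$. Hence some fixed sequence with $\mathcal S^*=0$ has $\mathbb E\bar R_1\ge cT^{-1/(2k)}$.

### C.4 The dependence on $S$

Let $S>0$. We add a small amount of dissimilarity that makes the two data laws identical.

For each multi-index $\alpha$, interpolation gives a finitely supported signed measure $\sigma_\alpha$ on $[0,1]^{2m}$ that extracts the coefficient of $\xi^\alpha$ from every polynomial of degree at most $D$. For $|\alpha|>k$, fix any such measure independently of $\varepsilon$.

For $|\alpha|=k\le3$, we choose it more carefully. At most one pair $(x_i,y_i)$ has both variables appearing in $\xi^\alpha$. If there is such a pair, one of its variables has exponent one; call that variable exceptional. Let $\sigma_\alpha$ be the product of the following one-dimensional rules:

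- For a variable absent from $\xi^\alpha$, evaluate at zero.
- For the exceptional variable, extract the linear coefficient using the nodes $0,\varepsilon/D,\dots,\varepsilon$.
- For every other variable, extract the required coefficient using the nodes $0,1/D,\dots,1$.

This measure has total variation at most $C/\varepsilon$. Its support is within distance $\varepsilon$ of $\mathcal K$, as one sees by setting the exceptional variable to zero.

Substituting these rules for the coefficients in (15) gives a signed measure $\sigma$ on tasks whose induced measure on data is $Q_1-Q_0$. The terms with $|\alpha|=k$ have total variation at most $C\varepsilon^{k-1}$, and are supported on tasks with $\|\theta^*\|\le C\varepsilon$. The remaining terms have total variation at most $C\varepsilon^{k+1}$.

Summing over data outcomes shows that $\sigma_+$ and $\sigma_-$ have the same mass, say $\zeta$. Define

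$$\Pi'_0=\frac{\Pi_0+\sigma_+}{1+\zeta},\qquad\Pi'_1=\frac{\Pi_1+\sigma_-}{1+\zeta}.$$

These distributions induce exactly the same data law, and

$$\mathbb E_{\Pi'_j}\|\theta^*-j\varepsilon e_1\|^2\le C\varepsilon^{k-1}\varepsilon^2+C\varepsilon^{k+1}\le C\varepsilon^{k+1}.$$

The distinguished tasks still have probability at least $c$. Thus (16) holds for $\Pi'_0,\Pi'_1$, with total variation zero.

Take $\varepsilon=\eta S^{2/(k+1)}$. By Markov's inequality, a sequence drawn independently from either distribution has $\mathcal S^*>S$ with probability at most $C\eta^{k+1}$. Such sequences contribute at most $C\eta^{k+1}\varepsilon$ to the left side of (16). For a small constant $\eta$, some fixed sequence with $\mathcal S^*\le S$ therefore has $\mathbb E\bar R_1\ge cS^{2/(k+1)}$.

The larger of this bound and the bound of Appendix C.3 is at least half their sum. ∎

## D Proof of Theorem 3

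### D.1 Two sets that no polynomial separates

Within $\{x\in(-1,1)^3:x_1x_2\ne0\}$, define

$$X_0=\{x_1>0,\ x_3<-x_1x_2\},\qquad X_1=\{x_2>0,\ x_3>0\}.$$

Suppose that a nonzero polynomial $h$ is nonpositive on $X_0$ and nonnegative on $X_1$. The same inequalities hold on their closures. Write

$$h(x_1,x_2,x_1w)=x_1^jq(x_2,w)+\mathcal O(x_1^{j+1}),\qquad q\ne0,$$

and let $q_0$ be the lowest-degree nonzero homogeneous part of $q$. Let $x_1\to0$ from either side, and then scale $(x_2,w)$ toward zero. This gives

$$q_0\le0\text{ on }\{w\le-x_2\},\qquad q_0\ge0\text{ on }\{x_2\ge0,\ w\ge0\},\qquad(-1)^jq_0\ge0\text{ on }\{x_2\ge0,\ w\le0\}.$$

We consider three cases.

- If $j$ is even, the first and third conditions force $q_0=0$ on $\{x_2>0,\ w<-x_2\}$.
- If $q_0$ has even degree, reflecting the first condition through the origin and using the second forces $q_0=0$ on the positive quadrant.
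- If $j$ and the degree of $q_0$ are both odd, the reflected first condition gives $q_0\ge0$ on $\{w\ge-x_2\}$. With the third condition, this forces $q_0=0$ on $\{-x_2<w<0\}$.

In each case $q_0$ vanishes on an open set, which is a contradiction. By Lemma 2, there are finitely supported probability measures $\pi_j$ on $X_j$ with the same moments up to degree $4n$.

### D.2 The tasks

Choose $\varepsilon\in(0,1/2)$ so that $x_3>2\varepsilon$ at every atom of $\pi_1$, and $1-\varepsilon-x_1+x_1x_2\ne0$ at every atom of both measures. Let $\Theta$ be the ball of radius $2$, and write $\theta=(u_1,u_2,u_3)$. The task with parameter $x$ is given by

$$\begin{aligned}g_0&=\tfrac12\|\theta\|^2-x_3u_1-x_1u_2-3u_3,&\qquad g_1&=u_3,\\ g_2&=u_3-u_1,&g_3&=u_3+u_2-x_2u_1,\\ g_4&=u_3+u_1-\varepsilon,&g_5&=u_3+x_1u_2+\varepsilon(u_1-\varepsilon).\end{aligned}$$

It projects $(x_3,x_1,3)$ onto a polyhedron. A sample replaces each of the four occurrences of a coordinate of $x$ by an independent $\pm1$ variable with that mean. Assumption 1 holds with absolute constants. At $(0,0,-1)$, every sample constraint is at most $-1$, which gives Slater's condition.

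To verify the LICQ, note that the affine functions $g_1,\dots,g_4$ are linearly independent, and

$$g_5=(1-\varepsilon-x_1+x_1x_2)g_1-x_1x_2g_2+x_1g_3+\varepsilon g_4.$$

All four coefficients are nonzero, so every proper subset of the five functions is linearly independent. The five never vanish together, because $g_2+g_4-2g_1=-\varepsilon$. Linearly independent affine functions with a common zero have linearly independent gradients. Hence the LICQ holds at every feasible point.

The KKT conditions identify the solutions:

- At an atom of $\pi_0$, put $b=-x_3-x_1x_2\in(0,2)$. The solution is $0$. The active constraints are $g_1,g_2,g_3$, with multipliers $3-x_1-b$, $b$ and $x_1$.
- At an atom of $\pi_1$, put $b=x_3-2\varepsilon\in(0,1)$. The solution is $\varepsilon e_1$. The active constraints are $g_1,g_4,g_5$, with multipliers $2-b$, $b$ and $1$.

This proves (i). It also shows that every sequence drawn from a single $\pi_j$ has $\mathcal S^*=0$.

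### D.3 Indistinguishability

The probability of each outcome of $n$ samples is a polynomial in $x$ of degree at most $4n$. Independent tasks drawn from $\pi_0$ and from $\pi_1$ therefore give the same law for the entire data sequence, and hence for every $\theta_t$.

All multipliers are at most $3$, and the Lagrangian has identity Hessian. Thus

$$\tfrac12\|\theta_t-\theta_t^*\|^2=g_{0,t}(\theta_t)-g_{0,t}(\theta_t^*)+\sum_{i=1}^5\lambda_{i,t}^*\,g_{i,t}(\theta_t)\le R_{0,t}+3\sum_{i=1}^5R_{i,t}.$$

Every $\theta$ satisfies $\frac12\|\theta\|^2+\frac12\|\theta-\varepsilon e_1\|^2\ge\varepsilon^2/4$. For one of the two distributions, and therefore for some fixed sequence in its support,

$$\mathbb E\Big[\bar R_0+3\sum_{i=1}^5\bar R_i\Big]\ge\varepsilon^2/8.$$

Since $\varepsilon$ depends only on $n$, part (ii) holds with $c_n=\varepsilon^2/128$. ∎
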